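\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E\,}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf S}
\newcommand{\bN}{\mathbf N}
\newcommand{\bM}{\mathbf M}
\newcommand{\bK}{\mathbf K}
\newcommand{\bI}{\mathbf I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Likelihood Component Analysis for\\ Spatially Dependent Data in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear non-Gaussian component analysis separates a few latent signals from many Gaussian noise components. Its likelihood theory assumes independent observations, a fixed dimension and a known number of signals. These assumptions are unrealistic for images, where correlated noise produces spurious components. We let the number of images grow in proportion to the number of voxels. The signals are stationary ergodic fields with unknown laws, and the noise has an unknown stationary covariance. For each signal we find the exact limiting correlation that an estimator can guarantee, and hence a sharp threshold for recovery. We then construct one estimator, with no tuning parameter, that attains these limits for all signals at once. It minimizes a smoothed entropy of image patches and calibrates itself against appended noise images. Each signal is recovered as accurately as if its law, the noise covariance and all other signals were known. The estimator also orders the signals, consistently estimates its own accuracy, and shows how many signals are recoverable. The results are statistical: the estimator requires non-convex optimization, and we do not claim an efficient algorithm.
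\end{abstract}

\section{Introduction}

In linear non-Gaussian component analysis (LNGCA), an observed vector in $\R^T$ is an invertible mixture of $Q$ independent latent components (LCs) and $T-Q$ Gaussian noise components. Risk, Matteson and Ruppert (2019) introduced the model together with likelihood component analysis (LCA), which selects and orders linear combinations by their marginal likelihood. They proved consistency of parametric LCA for $n$ iid observations, with $T$ fixed and $Q$ known.

Their main application is functional magnetic resonance imaging, where the observations are voxels and $T$ is the number of images. There $T$ is large, $Q$ is unknown, and both signal and noise are spatially dependent. In their simulations with smooth noise fields, semiparametric LCA sometimes preferred a spurious disk to a true component. They left the choice of the number of components open.

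We study the model
\begin{equation}\label{eq:model}
\bX=\bK^{1/2}\big(\bS\bM_\bS^\top+\bN\bM_\bN^\top\big).
\end{equation}
The columns of $\bX\in\R^{n\times T}$ are the observed images. The columns $s_1,\dots,s_Q$ of $\bS$ are the LCs, and $\bN$ is white Gaussian noise. The matrix $\bK$ is a stationary spatial covariance. It is invertible, so applying the filter to the signals as well as the noise is only a choice of parametrization, apart from boundary effects. The laws of the LCs, their number, $\bK$ and $\bM=[\bM_\bS,\bM_\bN]$ are all unknown, and $T/n\to\gamma\in(0,1)$.

Theorem~\ref{thm:bound} gives a number $q_j\in[0,1)$ that bounds the squared correlation with $s_j$ that any estimator can guarantee. Theorem~\ref{thm:main}, the main result, shows that a modification of LCA attains every $q_j$ simultaneously.

\subsection{Motivation for Patch-LCA}

Two things go wrong with the marginal likelihood in this setting. It ignores the arrangement of the voxels, which is often what distinguishes a signal from noise. It also overfits, because a search over $T\asymp n$ directions finds non-Gaussian projections in pure noise.

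We therefore replace voxels by patches, and we allow an adversary to perturb a candidate component before its entropy is computed. With the right correction term, the resulting index is asymptotically at most zero on all of pure noise. In the presence of one signal, its maximum is the relative entropy per voxel between the column space of the data and that of pure noise. Its shortest maximizer is asymptotically a multiple of the posterior mean of the signal. We call the resulting method Patch-LCA.

\subsection{Relation to other methods}

For iid observations in fixed dimension, tests for $Q$ are given by Nordhausen et al.\ (2016) and Jin et al.\ (2019). Pham (2002) separated dependent sources in fixed dimension by minimizing entropy rates. S\"arel\"a and Vig\'ario (2003) described the bumps produced by overlearning on dependent data.

For iid observations in high dimension, Auddy and Yuan (2023) obtained the minimax rate $\sqrt{T/n}$ of independent component analysis, up to constants, under kurtosis and moment conditions. Mukherjee et al.\ (2023) bounded the error of Wasserstein projection pursuit and estimated the signal dimension. They assume identity covariance, a separation condition and small $T/n$. Davis et al.\ (2021) treated Gaussian mixtures with unknown covariance when $n\gg T\log n$. Projections of pure white noise are studied by Bickel et al.\ (2018), Montanari and Zhou (2022) and Huang et al.\ (2026).

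The closest exact results concern one component with known law, known covariance and iid observations. Reimann and Van den Broeck (1996) and Buhot and Gordon (1998) predicted the optimal accuracy and a law-dependent optimal contrast by the replica method. Barbier et al.\ (2019) proved the corresponding formula for generalized linear models. We know of no published result that gives the exact limit for dependent observations, or attains it for an unknown number of components with unknown laws.

Several ideas in our construction come from elsewhere. The smoothed entropy is the variational step of Jordan et al.\ (1998). Taking exponential moments in Gordon's inequality follows Stojnic (2013) and leads to the Shtarkov integral studied by Mourtada (2023). We also use interpolation (Guerra, 2003), many posterior replicas (Subag, 2018), Gaussian pinning (Eldan, 2020), and the representation of a planted subspace by negatively spiked samples (Bandeira et al., 2020). Luo and Li (2021) append noise variables to choose a dimension.

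Section~\ref{sec:model} states the assumptions and the limit on accuracy. Section~\ref{sec:lca} defines Patch-LCA and states its optimality. Section~\ref{sec:examples} gives two examples. The proofs are in the Supplement.

\section{LNGCA with Dependent Observations}\label{sec:model}

Images are indexed by a cube of $n$ sites in $\mathbb Z^p$, with $p$ fixed and opposite faces identified. For $u,v\in\R^n$, write $\ip uv=u^\top v/n$ and $|u|^2=\ip uu$; $\dist$ refers to this norm. The Euclidean and operator norms are written $\|\cdot\|$. For Fourier frequencies $\omega\in(-\pi,\pi]^p$, let $e_\omega(x)=n^{-1/2}(\cos\omega^\top x+\sin\omega^\top x)$. These vectors form an orthonormal basis.

Let $h$ denote differential entropy, and $D(Z)$ the relative entropy of a random vector $Z$ from the standard normal law. For a stationary field $S$ with mean zero and variance one, let $S_{[L]}$ be its restriction to a cube of side $L$. With $N$ an independent standard normal vector, define the negentropy rate and the information rate
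\[
\bar D(S)=\lim_{L\to\infty}L^{-p}D(S_{[L]}),\qquad
I_S(\lambda)=\lim_{L\to\infty}L^{-p}I\big(S_{[L]};\sqrt\lambda\,S_{[L]}+N\big).
\]
By subadditivity of entropy, the first limit is a supremum and the second an infimum.

\begin{assumption}\label{a:1}
$Q$ is fixed, and $s_1,\dots,s_Q$ are the restrictions of independent, stationary, jointly ergodic fields $S_1,\dots,S_Q$ with mean zero, variance one and $\bar D(S_j)<\infty$.
\end{assumption}

\begin{assumption}\label{a:2}
$\bM$ is nonsingular. $\bN$ has iid standard normal entries and is independent of $\bS$. $\bK e_\omega=\kappa(\omega)e_\omega$ for a positive, continuous, even function $\kappa$ on $[-\pi,\pi]^p$. Finally, $T/n\to\gamma\in(0,1)$.
\end{assumption}

No smoothness of densities, mixing rate or higher moment is assumed. Put $\delta=1-\gamma$, and define the \emph{strength} $F(S)$ of a field by
\begin{equation}\label{eq:F}
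\Phi_S(\lambda)=\frac\delta2\log\Big(1+\frac\lambda\delta\Big)-I_S(\lambda),
\qquad F(S)=\max_{\lambda\ge0}\Phi_S(\lambda).
\end{equation}
Write $F_j=F(S_j)$, labelled so that $F_1\ge\dots\ge F_Q\ge0$. For a unit vector $a\in\R^Q$, let $S_a=\sum_ja_jS_j$.

\begin{assumption}\label{a:3}
(i) Each $\Phi_{S_j}$ has a unique maximizer $\lambda_j$. (ii) If $a$ has at least two nonzero entries, all at LCs of one common strength $F>0$, then $F(S_a)<F$.
\end{assumption}

Some condition like (ii) is needed, since two Gaussian fields with the same spectrum cannot be separated. Both parts are mild.

\begin{prop}\label{prop:basic}
Assumption~\ref{a:3}(i) holds for all but countably many $\gamma$. Assumption~\ref{a:3}(ii) holds if the positive strengths are distinct, or if the tied fields are iid and non-Gaussian. As $\gamma\to0$, $F(S)\to\bar D(S)$, which is positive unless $S$ is white Gaussian noise.
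\end{prop}

For iid fields and $\gamma\to0$, ordering by strength thus reduces to the likelihood ordering of Risk et al. Define
\[
q_j=\frac{\lambda_j}{\lambda_j+\delta},\qquad Q_+=\#\{j:F_j>0\}=\#\{j:q_j>0\}.
\]

\begin{thm}\label{thm:bound}
Suppose Assumptions~\ref{a:1}, \ref{a:2} and \ref{a:3}(i), and fix $j$. Let $\hat y$ be any sequence of estimators with $|\hat y|=1$. It may use $\bX$, $\bK$, $Q$, the laws of the LCs, and all LCs other than $s_j$. Then there is a sequence of mixing matrices along which
\[
\ip{\hat y}{s_j}^2\le q_j+o_P(1).
\]
\end{thm}

In particular, no method recovers an LC of strength zero uniformly over mixing matrices. This includes methods that begin with principal components.

\section{Nonparametric LCA: Patch-LCA}\label{sec:lca}

For a square-integrable random vector $U\in\R^\nu$, define its smoothed entropy by
\begin{equation}\label{eq:H}
H(U)=\frac1\nu\sup_W\Big\{h(W)-\frac12\E\|W-U\|^2\Big\}-\frac12\log2\pi .
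\end{equation}
The supremum is over all square-integrable $W\in\R^\nu$ jointly distributed with $U$. It is finite even when $U$ is discrete.

The \emph{$L$-patch} of an image $u$ is the random vector obtained by restricting $u$ to a uniformly placed cube of side $L$. Let $L_n$ be the largest power of two with $L_n^p\le\sqrt{\log n}$, and let $H(u)$ be the smoothed entropy of the $L_n$-patch. Define increasing functions $\theta:[0,1)\to[0,\infty)$ and $b:[0,\infty)\to[0,\infty)$, and the index $\cJ$, by
\begin{equation}\label{eq:index}
\theta(q)=q\sqrt{\frac{\delta}{1-q}},\qquad
b(\theta(q))=\frac\delta2\{q-\log(1-q)\},\qquad
\cJ(u)=b(|u|)-H(u).
\end{equation}
The length $|u|$ sets the resolution at which the entropy is measured. The algorithm chooses it from the data. One may replace $\delta$ by $1-T/n$ without affecting any limit.

\medskip
\noindent\textbf{Algorithm 1 (Patch-LCA).} The inputs are $\bX$ and the number $Q^*$ of components to report.
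\begin{enumerate}
\item \emph{Whiten in space.} Let $\ell_\omega$ be the squared Euclidean length of the projection of $e_\omega$ on the column space of $\bX$. Divide $(-\pi,\pi]^p$ into $\lceil\log n\rceil^p$ equal cubes. Average $\ell_\omega$ over each cube and round to $\bar\ell\in\{1/n,\dots,1-1/n\}$. Let $\widehat\bK e_\omega=\{\bar\ell/(1-\bar\ell)\}e_\omega$ on that cube, and let $V'$ be the column space of $\widehat\bK^{-1/2}\bX$.
\item \emph{Append noise.} Let $V^+$ be the span of $V'$ and $r=\lceil\sqrt n\rceil$ new white Gaussian images. For $y\in V^+$ with $|y|=1$, put
\[
\hat q(y)=1-\frac Tr\,\dist(y,V')^2,\quad\text{truncated to }[0,1-1/n].
\]
\item For $l=1,\dots,Q^*$:
\begin{enumerate}
\item For each $t\in\{1/n,2/n,\dots,n\}$, let the candidate $y_t$ minimize $H(ty)$ over $y\in V^+$ with $|y|=1$ and $y\perp\hat y_1,\dots,\hat y_{l-1}$.
\item Let $\hat y_l$ be the candidate with the largest score $\cJ\{\theta(\hat q(y))\,y\}$. Let $\hat F_l$ be this score, and $\hat q_l=\hat q(\hat y_l)$.
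\end{enumerate}
\end{enumerate}
Ties in 3(a) are broken by a measurable rule that uses only $t$ and the feasible set, and ties in 3(b) by the smallest $t$. The output depends on $\bX$ only through its column space, so its law does not depend on $\bM$. On the scale of the data, the $l$th component is $\widehat\bK^{1/2}\hat y_l$.

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{a:1}--\ref{a:3} and fix any $Q^*$. There is a random permutation $\pi$ of $\{1,\dots,Q_+\}$, with $F_{\pi(l)}=F_l$, such that for $l\le\min(Q^*,Q_+)$ and all $j$,
\[
\ip{\hat y_l}{s_j}^2=q_j\,1\{j=\pi(l)\}+o_P(1),\qquad
\hat q_l=q_{\pi(l)}+o_P(1),\qquad \hat F_l=F_l+o_P(1).
\]
For $Q_+<l\le Q^*$, all three quantities tend to zero in probability.
\end{thm}

The bound of Theorem~\ref{thm:bound} is therefore exact, and an LC is recoverable if and only if its strength is positive. Nothing is lost by not knowing the laws, the noise covariance or $Q$. If $Q^*$ is too small, the method returns the strongest LCs without mixing them. If $Q^*$ is too large, it identifies the surplus components.

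\begin{cor}
Fix $0<\tau<\min_{j\le Q_+}q_j$, and stop Algorithm 1 at the first $l$ with $\hat q_l\le\tau$. The number of components accepted before stopping equals $Q_+$ with probability tending to one.
\end{cor}

\section{Examples: Smooth Noise and Correlated Signals}\label{sec:examples}

Smooth noise contains disks. Take $Q=0$, let $\bar\kappa$ be the mean of $\kappa$, and put $n_{\rm eff}=n\bar\kappa/\kappa(0)$. By sign symmetry, the expected projection on the column space of $\bX$ is diagonal in the basis $\{e_\omega\}$. The proof of Lemma~\ref{lem:white} gives $\ell_\omega=c_n\kappa(\omega)/\{1+c_n\kappa(\omega)\}+o_P(1)$ for a scalar $c_n$. Since $\sum\ell_\omega=T$, we have $c_n\bar\kappa\ge\gamma-o_P(1)$. The indicator of a disk of growing radius has its spectral mass near zero. Its expected squared cosine with the best combination of the noise images is therefore at least
\[
\frac{T}{T+n_{\rm eff}}-o(1).
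\]
This is close to one for smooth noise, even when $T/n$ is small. Patch-LCA nevertheless gives $\hat q_1\to0$ and $\hat F_1\to0$ for such data.

Next let $S$ be Gaussian with spectral density $f$, normalized to have average $\int f=1$. Then $I_S(\lambda)=\frac12\int\log(1+\lambda f)$, and $\Phi_S'(\lambda)>0$ exactly when
\[
\Big(\int\frac{f}{1+\lambda f}\Big)^{-1}>1+\frac\lambda\delta .
\]
The left side is concave in $\lambda$, equals one at zero, and has slope $\int f^2$ there. Hence $S$ is recoverable if and only if $\gamma<1-1/\int f^2$. For an AR(1) sequence with coefficient $\varrho$, the threshold is $2\varrho^2/(1+\varrho^2)$. A non-Gaussian field with the same spectrum has at most the same information rate, so its threshold is at least as large. Formula \eqref{eq:F} thus accounts for autocorrelation and non-Gaussianity together.

\section{Discussion}

Selecting and ordering components by likelihood remains the right principle for large, dependent data. The likelihood must describe patches and be corrected for the search over directions. With these changes it is asymptotically optimal.

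The results have several limits. They give no rates of convergence. The number $Q$ is fixed, and the noise components share one spatial covariance. Theorem~\ref{thm:bound} is a worst case over mixing matrices, so variance can still help when the signals are known to dominate. It concerns estimation, and an unrecoverable LC may still be detectable. Finally, step 3(a) is a global non-convex minimization. For iid sources, the low-degree bound of Auddy and Yuan (2023) suggests that efficient algorithms generally need $n$ of order $T^2$. Which spatial structures allow the optimum to be reached efficiently is open.

\appendix
\begin{center}\Large\bf Supplement\end{center}

\section{Proofs}

\subsection{Preliminaries}

For $U\in\R^\nu$, let $\|U\|_2^2=\E\|U\|^2/\nu$, and measure the Wasserstein distance $W_2$ between patch laws in this norm. For a random subspace $V$, let $D(V)$ be its relative entropy from the uniform law on subspaces of that dimension. Subspaces have dimension $d$ with $d/n\to\gamma$ unless stated otherwise, and $m=n-d$.

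We use the Donsker--Varadhan inequality $\mathrm E_Pf\le D(P\|P_0)+\log\mathrm E_{P_0}e^f$ and its consequence
\begin{equation}\label{eq:rare}
P(E)\le\{D(P\|P_0)+\log2\}/\log\{1/P_0(E)\}.
\end{equation}
We also use the following known results.

\begin{enumerate}
\item[(T1)] (Lieb, 1978.) For independent vectors $Y_j$ and a unit vector $a$, $h(\sum a_jY_j)\ge\sum a_j^2h(Y_j)$. In one dimension, equality with two or more nonzero $a_j$ forces those $Y_j$ to be Gaussian (Carlen and Soffer, 1991).
\item[(T2)] (Polyanskiy and Wu, 2016.) If $\|Y\|_2,\|Y'\|_2\le B$, $N$ is independent standard normal and $0<\eta\le1$, then
\[
\nu^{-1}|h(Y+\eta N)-h(Y'+\eta N)|\le C(1+B)\eta^{-2}\|Y-Y'\|_2
\]
for an absolute constant $C$.
\item[(T3)] (Gordon, 1988.) Let $\mathcal K$ be a compact subset of $\{u\in\R^n:\|u\|=\rho\}$. Let $A\in\R^{m\times n}$, $z\in\R^n$ and $\zeta\in\R$ be independent and standard normal, and let $\chi_m$ be an independent chi variable. Then $\max_{\mathcal K}(\rho\zeta-\|Au\|)$ is stochastically at most $\max_{\mathcal K}z^\top u-\rho\chi_m$.
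\item[(T4)] (Otto and Villani, 2000.) Let $\partial_tP_t=\Delta P_t$ on a compact Riemannian manifold with uniform law $P_\infty$, and let $D(P_0\|P_\infty)<\infty$. Then $P_0$ and $P_t$ have a coupling whose expected squared distance is at most $t\{D(P_0\|P_\infty)-D(P_t\|P_\infty)\}$.
\item[(T5)] Fix $L$ and $k$. If the $L$-patch law of a random $\R^k$-valued image $Z$ converges in distribution to a random law $\Gamma$, then $\liminf D(Z)/n\ge L^{-p}\,\E D(\Gamma)$.
\end{enumerate}
Result (T5) is a form of Sanov's theorem. Up to a negligible fraction, the patches split into $L^p$ classes of disjoint patches. For each class, apply Donsker--Varadhan and Varadhan's lemma to bounded continuous minorants of $D$. Then use convexity of $D$.

By (T1),
\begin{equation}\label{eq:lieb}
I_S(\lambda)\ge\tfrac12\log(1+\lambda)-\bar D(S),\qquad
\bar D(S_a)\le\max_j\bar D(S_j),\qquad F(S_a)\le\sum_ja_j^2F_j .
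\end{equation}
The function $I_S$ is Lipschitz. So the maximizers in \eqref{eq:F} exist, and they are bounded in terms of $\gamma$ and $\bar D(S)$. By (T2), $a\mapsto F(S_a)$ is continuous.

\subsection{The index}

For a random vector, put $\cJ(U)=b(\|U\|_2)-H(U)$. For an image, let $\cJ_L(u)$ be the index of its $L$-patch, so that $\cJ(u)=\cJ_{L_n}(u)$. Put
\[
\cM_\Theta(V)=\max\{\cJ(u):u\in V,\ |u|\le\Theta\}.
\]
Differentiating \eqref{eq:index} gives $b'(\theta(q))=\sqrt{\delta(1-q)}$, and hence $b'(\theta)\{b'(\theta)+\theta\}=\delta$.

\begin{lemma}\label{lem:index}
(a) $H$ is even and nonnegative, and $H(0)=0$. On bounded sets it is $W_2$-Lipschitz, with a constant that does not depend on $\nu$.

(b) If $L$ divides $L'$, then $\cJ_{L'}(u)\ge\cJ_L(u)$.

(c) Given $0<\theta_0<\theta_1$, there is $C$ with the following property. If $\theta_0\le|u|\le\theta_1$ and $t=\dist(u,V)$, then
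\[
\cM_C(V)\ge\cJ(u)-\sqrt\gamma\,t-Ct^2 .
\]
\end{lemma}

\begin{proof}
Taking $W=U+N$ gives $H\ge0$, and the Gaussian entropy bound gives $H(0)=0$. For $c>1$,
\[
\|W/c-U\|_2^2\le\|W-U'\|_2^2+\|U'-cU\|_2^2/(c^2-1).
\]
Using $W/c$ as a competitor for $U$ therefore yields
\begin{equation}\label{eq:dilate}
H(U')\le H(U)+\log c+\frac{\|U'-cU\|_2^2}{2(c^2-1)} .
\end{equation}
The choice $c=1+\|U'-U\|_2$ proves (a). For (b), cut the $L'$-patch into cubes of side $L$, each distributed as the $L$-patch, and use subadditivity of entropy.

For (c) it suffices to treat small $t$, since $\cM_C\ge0$. Write $\theta=|u|$, $\beta=b'(\theta)$, $k=1/(2\sqrt\gamma)$ and $c=1+kt$. Let $u'$ be $c+2k\beta t/\theta$ times the projection of $u$ on $V$. Then
\[
|u'|=\theta+kt(\theta+2\beta)+O(t^2),\qquad |u'-cu|^2=t^2(1+4k^2\beta^2)+O(t^3).
\]
By \eqref{eq:dilate}, $\cJ(u)-\cJ(u')$ is at most
\[
t\Big\{k+\frac1{4k}+k\beta^2-k\beta(\theta+2\beta)\Big\}+O(t^2)
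=t\Big(k\gamma+\frac1{4k}\Big)+O(t^2)=\sqrt\gamma\,t+O(t^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:null}
Fix $\Theta$. If $V$ is uniform, then $\E e^{n\cM_\Theta(V)}=e^{o(n)}$. Consequently, every random subspace satisfies $\E\cM_\Theta(V)\le D(V)/n+o(1)$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ and an image $u_0$ with $0<\theta=|u_0|\le\Theta$. Let $\mathcal K$ be the set of $u$ with $|u|=\theta$ whose patch law is within $2\eta$ of that of $u_0$. Write $V=\ker A$ and take exponential moments in (T3). With $\phi$ the standard normal density on $\R^n$, this gives
\[
P(V\cap\mathcal K\ne\emptyset)\le Z\;\E e^{-\theta\sqrt n\chi_m},\qquad
Z=\int\max_{u\in\mathcal K}\phi(w-u)\,dw .
\]
By Laplace's method, uniformly in $\theta\le\Theta$,
\[
-\frac1n\log\E e^{-\theta\sqrt n\chi_m}\to
\min_{x>0}\Big\{\theta x+\frac12\big(x^2-\delta-\delta\log(x^2/\delta)\big)\Big\}=b(\theta).
\]
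Let $w$ have density proportional to the integrand of $Z$, and let $u(w)$ attain the maximum. Then
\[
\log Z=h(w)-\tfrac12\E\|w-u(w)\|^2-\tfrac n2\log2\pi .
\]
Every site lies in exactly $\nu=L_n^p$ patches. By Shearer's inequality and concavity of entropy, $h(w)\le(n/\nu)h(W)$, where $(W,U)$ is a uniformly placed patch of $(w,u(w))$. Thus $\log Z\le nH(U)$. The law of $U$ is a mixture of patch laws from $\mathcal K$, so it is within $2\eta$ of that of $u_0$. Lemma~\ref{lem:index}(a) now gives
\begin{equation}\label{eq:hit}
P(V\cap\mathcal K\ne\emptyset)\le\exp\{-n\cJ(u_0)+C_\Theta\eta n+o(n)\}.
\end{equation}

The patch laws of images with $|u|\le\Theta$ have an $\eta$-net of size $e^{o(n)}$. To see this, round all entries to $\eta\mathbb Z$. There are $n^{o(1)}$ rounded patches with entries bounded by $\log^2n$, and we record their counts. The image has $O(\nu n/\log^4n)$ other patches, each specified by $O(\nu\log n)$ bits.

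If $u\in V$ has patch law within $\eta$ of that of $u_0\neq0$, and $u\ne0$, then $(|u_0|/|u|)u\in V\cap\mathcal K$ and $\cJ(u)\le\cJ(u_0)+C_\Theta\eta$. Summing \eqref{eq:hit} over the net and letting $\eta\to0$ proves the first claim. The second follows by Donsker--Varadhan.
\end{proof}

\subsection{One latent component}

In this subsection $S$ is one field as in Assumption~\ref{a:1}, with restriction $s$. Given $s$, the subspace $V$ is uniform among the $d$-dimensional subspaces containing $s$. We drop $S$ from the notation. The ergodic theorem gives $|s|^2\to1$ in $L^1$.

Call side information $\xi$ \emph{admissible} if $I(s;\xi\mid V)=o(n)$ and $\E\|\Cov(s\mid V,\xi)\|=o(n)$. In that case put $g=\E(s\mid V,\xi)\in V$. By a conditional variance bound, every function $y$ of $(V,\xi)$ and independent randomness with $|y|=O_P(1)$ satisfies
\begin{equation}\label{eq:key}
\ip ys=\ip yg+o_P(1).
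\end{equation}

\begin{lemma}\label{lem:pin}
Any $\xi$ with $I(s;\xi\mid V)=o(n)$ can be enlarged to be admissible.
\end{lemma}

\begin{proof}
Reveal $n^{-1/2}s+z_k$ for $k=1,\dots,\lfloor\sqrt n\rfloor$, with independent standard normal $z_k$. This adds information $O(\sqrt n)$. Let $C_k$ be the conditional covariance after $k$ steps. Comparison with the best linear update gives
\[
\E\tr C_{k+1}\le\E\tr C_k-\E\tr\{C_k^2(n\bI+C_k)^{-1}\}.
\]
Since $\E\tr C_0\le n$, for some $k$ the variable $x=\|C_k\|/n$ has $\E\{x^2/(1+x)\}=O(n^{-1/2})$. Jensen's inequality gives $\E x\to0$. Stop at this $k$.
\end{proof}

\begin{prop}\label{prop:one}
(a) $D(V)/n\to F$, and $\cM_\Theta(V)\to F$ in probability for all large $\Theta$.

(b) Suppose $\Phi$ has a unique maximizer $\lambda$. For every admissible $\xi$, $|g|^2\to\lambda/(\lambda+\delta)$ and $\cJ(\sqrt\lambda\,g)\to F$ in probability.
\end{prop}

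\begin{proof}
We have $D(V)\le D(s)\le n\bar D$. It suffices to argue along subsequences on which $D(V)/n$ has a limit $F_\infty$.

\emph{Step 1: $F_\infty\ge F$.} Given $s$, let $a_1,\dots,a_m$ be iid $N(0,\bI-ss^\top/\|s\|^2)$. Their orthogonal complement is distributed as $V$. Their Gram matrix is independent of $V$ and Wishart with $n-1$ degrees of freedom, against $n$ for standard normal vectors. Their orientation in $V^\perp$ is uniform in both cases. Bartlett's decomposition gives $D(a_1,\dots,a_m)=D(V)+O(1)$.

Let $w_t=\sqrt t\,s+z$ with $z$ standard normal, and let $g_{k,t}=\E(s\mid a_1,\dots,a_k,w_t)$. Fix $\eta>0$. Let $D_k(t)$ and $q_k(t)$ be the averages over $t'\in[t,t+\eta]$ of $D(a_1,\dots,a_k,w_{t'})$ and $\E|g_{k,t'}|^2$. The identity of Guo et al.\ (2005) gives $D_k'=nq_k/2$. Also, $q_k$ is $\eta^{-1}$-Lipschitz with values in $[0,1]$.

Fix $\lambda\ge0$ and put $\ell=n\lambda/m$. Let $e=g_{k,t}/\|g_{k,t}\|$, or a fixed unit vector if $g_{k,t}=0$. By Jensen's inequality and $|s|^2\to1$,
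\[
\E(e^\top a_{k+1})^2=1-\E\{(e^\top s)^2/\|s\|^2\}\le1-\E|g_{k,t}|^2+o(1),
\]
uniformly in $k$ and $t$. Apply Donsker--Varadhan conditionally to $-\ell(e^\top a_{k+1})^2/2$, and average over $t$:
\[
D_{k+1}(t)-D_k(t)\ge\tfrac12\log(1+\ell)-\tfrac\ell2\{1-q_k(t)\}-o(1).
\]
Pass from $(k,t)=(0,\lambda)$ to $(m,0)$ by alternately lowering $t$ by $\lambda/m$ and raising $k$ by one. Each lowering costs $\ell q_k(t)/2+o(1)$, so the terms in $q_k$ cancel. Hence
\[
D_m(0)\ge D_0(\lambda)+\tfrac m2\log(1+\ell)-\tfrac{n\lambda}2-o(n).
\]
Here $D_0(\lambda)\ge n\{\lambda/2-I(\lambda)\}-o(n)$ and $D_m(0)\le D(V)+n\eta/2+O(1)$. Letting $\eta\to0$ gives $F_\infty\ge\Phi(\lambda)$.

\emph{Step 2: posterior replicas.} Fix an admissible $\xi$, and let $s^1,s^2,\dots$ be conditionally iid from the law of $s$ given $(V,\xi)$. Define a reference law $P_0$ as follows. The subspace $V$ is uniform. Given $V$, the $s^l$ are iid, with uniform direction in $V$ and independent length $\chi_n$.

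Under $P_0$, $s^1$ is standard normal and $V$ is uniform among subspaces containing it. So the relative entropy of $(V,s^1)$ from $P_0$ is $D(s)$. Let $P^k$ and $P_0^k$ be the two laws of $(s^1,\dots,s^k)$. The chain rule and convexity give
\begin{equation}\label{eq:replica}
D(P^k\|P_0^k)\le D(V)+k\{D(s)-D(V)+I(s;\xi\mid V)\}.
\end{equation}
Let $C$ be the matrix of cosines between $s^1,\dots,s^k$. Its density is proportional to $(\det C)^{(d-k-1)/2}$ under $P_0^k$, and to $(\det C)^{(n-k-1)/2}$ for independent standard normal vectors. Both laws are rotation invariant, with the same independent lengths. So the density of $P_0^k$ with respect to the standard normal law is
\begin{equation}\label{eq:density}
c_{n,k}(\det C)^{-m/2},\qquad\text{where } c_{n,k}\le1\text{ because }\det C\le1 .
\end{equation}

Fix a power of two $L$, and put $\nu=L^p$ and $\bar D_L=D(S_{[L]})/\nu$. Along a further subsequence, common to all $L$, the $L$-patch law of $(g,s^1,s^2,\dots)$ converges in distribution to a random law $\Gamma$ of $(G,S^1,S^2,\dots)$. Second moments converge too, since the squared entries of $s$, and hence of $g$, are uniformly integrable. Thus $|g|^2$ converges in distribution to $q=\|G\|_2^2$, whose law does not depend on $L$.

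Almost surely, $\Gamma$ has the following three properties.
\begin{itemize}
\item Each $S^l$ has the law of $S_{[L]}$, by ergodicity.
\item $\mathrm E_\Gamma(S^l\mid G)=G$, by \eqref{eq:key} applied to bounded functions of the patches of $g$.
\item The residuals $S^l-G$ are orthogonal. Indeed, for $l\ne l'$ the conditional second moment of $\ip{s^l-g}{s^{l'}-g}$ is $\tr\{\Cov(s\mid V,\xi)^2\}/n^2=o_P(1)$.
\end{itemize}
So $G$ is the $L^2$ limit of averages of the $S^l$, and the off-diagonal entries of $C$ converge to $q$. Moreover $q<1$ almost surely. This follows from \eqref{eq:rare} and \eqref{eq:replica}, because $P_0(C_{12}^2>1-\eta)\le\eta^{d/4}$ for large $n$.

Let $c<1$ be a continuity point of the law of $q$, and let $E=\{|g|^2<c,\ \det C>(1-c)^k\}$. Splitting on $E$ gives
\[
D(P^k\|P_0^k)\ge P(E)\,D\big(P^k(\cdot\mid E)\,\|\,P_0^k\big)-\log2 .
\]
The limit of $\det C$ is at least $(1-q)^k$, so the limiting form of $E$ is $\{q<c\}$. Applying \eqref{eq:replica}, \eqref{eq:density} and (T5), we obtain
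\[
k\bar D-(k-1)F_\infty\ge
\E\Big[k\bar D_L+\frac1\nu\sum_{l<k}I_\Gamma(S^l;S^{l+1},\dots,S^k)+\frac{k\delta}2\log(1-q);\ q<c\Big].
\]
The law of $\Gamma$ is invariant under relabelling the replicas. Also, $I_\Gamma(S^1;S^2,\dots,S^k)$ increases to a limit that is at least $I_\Gamma(S^1;G)$. Put
\[
\Xi=-\frac\delta2\log(1-q)-\frac1\nu I_\Gamma(S^1;G).
\]
The Gaussian bound on $h(S^1\mid G)$ gives $\Xi\le\bar D_L$. Divide by $k$, let $k\to\infty$, and then let $c\to1$. Monotone convergence yields
\begin{equation}\label{eq:lower}
\E\Xi\ge F_\infty-(\bar D-\bar D_L).
\end{equation}

\emph{Step 3: the index of the posterior mean.} Fix $\Gamma$. Put $\lambda=\delta q/(1-q)$ and $U=\sqrt\lambda\,G$, so that $\|U\|_2=\theta(q)$. In \eqref{eq:H} we may take $W$ conditionally independent of $S^1$ given $G$. Let $\nu\Delta(W)$ be the mean relative entropy of the law of $W$ given $S^1$ from $N(\sqrt\lambda S^1,\bI)$. Since $\|W-\sqrt\lambda S^1\|_2^2=\|W-U\|_2^2+\delta q$,
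\[
H(U)=\frac{\delta q}2+\sup_W\Big\{\frac1\nu I(S^1;W)-\Delta(W)\Big\}.
\]
By \eqref{eq:index} and data processing,
\begin{equation}\label{eq:gap}
R:=\cJ(U)-\Xi=\inf_W\Big\{\frac{I(S^1;G)-I(S^1;W)}\nu+\Delta(W)\Big\},
\end{equation}
where both terms in the braces are nonnegative.

On $\{q<c\}$, $U$ is the limiting $L$-patch of the bounded vector $u_n=\theta(|g|^2)g/|g|\in V$, with $u_n=0$ if $g=0$. Lemmas~\ref{lem:index} and~\ref{lem:null} give $\E[\cJ(U);q<c]\le F_\infty$. Since $\cJ(U)\ge\Xi$ and $\Xi$ is integrable, we may let $c\to1$. With \eqref{eq:lower}, this shows that
\[
\E R\le\bar D-\bar D_L\to0\qquad(L\to\infty).
\]

\emph{Step 4: conclusion.} Suppose $\Delta=\Delta(W)\le1$. By the transport inequality of Talagrand (1996), $W$ can be coupled with $W^*=\sqrt\lambda S^1+N$, with $N$ standard normal and independent of $S^1$, so that $\|W-W^*\|_2^2\le2\Delta$. Add independent noise $\eta N'$ to $W$. Data processing, (T2) and the Gaussian entropy bound give
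\[
\frac{I(S^1;W)}\nu\ge\frac{h(W^*)}\nu-C_\lambda\eta^{-2}\sqrt\Delta-\frac12\log\big[2\pi e\{(1+\sqrt{2\Delta})^2+\eta^2\}\big].
\]
With $\eta^2=\Delta^{1/4}$, the right side is at least $I(\lambda)-C_\lambda\Delta^{1/4}$. Here $C_\lambda$ is locally bounded in $\lambda$ and does not depend on $L$. After enlarging $C_\lambda$, this bound also holds for $\Delta>1$. By \eqref{eq:gap},
\[
\Xi\le\min\{\bar D,\ \Phi(\lambda)+C_\lambda R^{1/4}\}.
\]
Let $L\to\infty$. Step 1, \eqref{eq:lower} and Fatou's lemma give $F\le F_\infty\le\E\Phi(\lambda)\le F$. So $F_\infty=F$, and $\lambda$ almost surely maximizes $\Phi$.

In particular $\|U\|_2$ is bounded. As $L\to\infty$, the bounded variable $\cJ(U)$ is at most $F+o_P(1)$ and has mean tending to $F$. It therefore tends to $F$ in probability. Lemma~\ref{lem:index}(b) gives $\cJ(u_n)\ge F-o_P(1)$. Since $\cM_\Theta(V)\ge0$ and $\E\cM_\Theta(V)\le F+o(1)$, both (a) and (b) follow.
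\end{proof}

The next result shows that a short vector with nearly maximal index has the direction of the posterior mean.

\begin{prop}\label{prop:rigid}
Suppose $\Phi$ has a unique maximizer $\lambda>0$, and put $q=\lambda/(\lambda+\delta)$ and $\theta=\theta(q)$. If a random $u\in V$ satisfies $\cJ(u)\ge F-o_P(1)$ and $|u|\le\theta+o_P(1)$, then $\ip{u}{s}^2/|u|^2\to q$ in probability.
\end{prop}

\begin{proof}
Fix a small $\epsilon>0$ and put $\sigma^2=1-e^{-\epsilon}$. Let $S_\epsilon=e^{-\epsilon/2}S+\sigma N$, where $N$ is independent white noise. This field is ergodic and has $\bar D(S_\epsilon)\le\bar D$. With $x'=(1-\sigma^2)x/(1+\sigma^2x)$, its information rate is $I(x')+\frac12\log(1+\sigma^2x)$. Hence, locally uniformly in $x$,
\[
\Phi_{S_\epsilon}(x)=\Phi(x')-\frac{\epsilon\gamma x^2}{2(\delta+x)}+O(\epsilon^2).
\]
The maximizer of $\Phi$ is unique and $\lambda^2/(\delta+\lambda)=\theta^2$, so
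\begin{equation}\label{eq:decay}
F-F(S_\epsilon)=\tfrac12\epsilon\gamma\theta^2+o(\epsilon).
\end{equation}

Give the Grassmannian the metric whose square is the sum of squared principal angles. Run the heat flow from the law of $V$ for time $t=\epsilon/(2n)$. The result is the law of $V_\epsilon=O_tV$. Here $O_t$ is independent Brownian motion on $SO(n)$, generated by the sum of the squared coordinate rotations. It moves $s/\|s\|$ by spherical Brownian motion. The cosine between $s$ and $O_ts$ has mean $e^{-(n-1)t}$ and second moment $n^{-1}+(1-n^{-1})e^{-2nt}$, so it tends to $e^{-\epsilon/2}$.

Thus $O_ts$ can be coupled within $o_P(1)$ of the restriction of $S_\epsilon$. A rotation at operator distance $o_P(1)$ from the identity then carries $V_\epsilon$ to the one-component model for $S_\epsilon$. Proposition~\ref{prop:one}(a) and Lemma~\ref{lem:index}(a) give $\cM_\Theta(V_\epsilon)\to F(S_\epsilon)$ for large $\Theta$. Lemma~\ref{lem:null} then gives $D(V_\epsilon)\ge nF(S_\epsilon)-o(n)$.

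Now couple $V$ and $V_\epsilon$ afresh by (T4). Let $\Sigma$ be the projection on $V$ followed by the projection on $V_\epsilon^\perp$. Its nonzero singular values are sines of principal angles. With $\beta=\epsilon\sqrt\gamma\,\theta/2$, \eqref{eq:decay} bounds its Frobenius norm by
\begin{equation}\label{eq:budget}
\limsup_n\E\|\Sigma\|_F^2\le\tfrac\epsilon2\{F-F(S_\epsilon)\}=\{1+o_\epsilon(1)\}\beta^2 .
\end{equation}
Since $\cJ(u)\le b(|u|)$ and $F>0$, the length $|u|$ is bounded away from zero. Lemma~\ref{lem:index}(c) gives
\[
\sqrt\gamma\,|\Sigma u|+C|\Sigma u|^2\ge F-F(S_\epsilon)-o_P(1).
\]
So $y=u/|u|$ satisfies $|\Sigma y|\ge\{1-o_\epsilon(1)\}\beta$ with probability tending to one. By Proposition~\ref{prop:one}(b), the same holds for $y^*=g/|g|$. But
\[
|\Sigma y|^2+|\Sigma y^*|^2\le(1+|\ip y{y^*}|)\,\|\Sigma\|_F^2 .
\]
Compare with \eqref{eq:budget} and let $\epsilon\to0$. We get $\limsup_n\E\{2/(1+|\ip y{y^*}|)\}\le1$, so $y=\pm y^*+o_P(1)$. Finally, $\ip{y^*}s\to\sqrt q$ by \eqref{eq:key}.
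\end{proof}

Proposition~\ref{prop:rigid} also applies when its hypotheses hold only on a sequence of events: replace $u$ by $\sqrt\lambda\,g$ outside them.

\subsection{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
The $\lambda$-derivative of $\frac\delta2\log(1+\lambda/\delta)$ is strictly increasing in $\delta$ for $\lambda>0$. So every maximizer at a larger $\delta$ is at least as large as every maximizer at a smaller one. The convex hulls of the sets of maximizers thus have disjoint interiors, and only countably many are nondegenerate.

Assumption~\ref{a:3}(ii) is vacuous for distinct strengths. For iid fields it follows from the equality case of (T1), applied to $\sqrt\lambda S_j+N_j$ at a maximizer $\lambda>0$ of $\Phi_{S_a}$.

As $\delta\uparrow1$, $\Phi_S(\lambda)$ increases to the negentropy rate of $(\sqrt\lambda S+N)/\sqrt{1+\lambda}$. The supremum of this rate over $\lambda$ is at most $\bar D(S)$ by \eqref{eq:lieb}. It is at least $L^{-p}D(S_{[L]})$ for every $L$ by lower semicontinuity.
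\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
We construct a prior on $\bM$ under which the data reveal little more than their column space. Write $s=s_j$ and $d=T-Q+1$, and let $z_1,\dots,z_{d-1}$ be the columns of $\bN$. Choose $\bM$ so that $\bK^{-1/2}\bX$ consists of the other LCs and $ZR_0$, where
\[
Z=[z_1+\beta_1s,\ \dots,\ z_{d-1}+\beta_{d-1}s,\ s].
\]
The $\beta_i$ and $R_0$ are independent of each other and of $(\bS,\bN)$, and $R_0$ is upper triangular with positive diagonal. Let $Z=OR$ be the Gram--Schmidt factorization and $V$ the column space of $Z$.

The triangular group is solvable, hence amenable. By Reiter's property, we can choose the law of $R_0$ so that $(s,O,RR_0)$ is within $1/n$ in total variation of $(s,O,R_0)$. We may therefore treat $\hat y$ as a function of $O$ and independent randomness. If $I(s;O\mid V)=o(n)$, then Lemma~\ref{lem:pin}, Proposition~\ref{prop:one}(b) and \eqref{eq:key} give $\ip{\hat y}s^2\le q_j+o_P(1)$ under the prior. The same then holds along some deterministic sequence of mixing matrices.

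It remains to choose the $\beta_i$. Compare $O$ with a uniform orthonormal basis of $V$. Given $s$, both laws are invariant under orthogonal maps that fix $s$. So $I(s;O\mid V)$ is at most the mean relative entropy of $c=O^\top s/\|s\|$, given $s$, from the uniform law on the sphere.

Apart from one sign, $c$ is determined by $\tau_i=c_i/(\sum_{l>i}c_l^2)^{1/2}$ for $i<d$. Put $k=d-i$. Under the uniform law the $\tau_i$ are independent, with the laws of $N(0,1)/\chi_k$. Let $x_i$ be the squared distance from $s$ to the first $i-1$ columns of $Z$, so that $x_1=|s|^2$ and $x_{i+1}=x_i/(1+\tau_i^2)$. If $\beta_i\sim N(0,\sigma_i^2)$, then given the past, $\tau_i$ has the law of $N(0,1+n\sigma_i^2x_i)/\chi_{m+k}$.

The density of $N(0,1)/\chi_k$ is $\sqrt{k/2\pi}\,e^{O(1/k)}(1+\tau^2)^{-(k+1)/2}$. Bound the entropy of $\tau_i$ below by conditioning on its denominator. The $i$th term of the chain rule is then at most
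\[
\tfrac12(\rho_i-1-\log\rho_i)+C(1+\rho_i)/k,\qquad
\rho_i=\frac{k(1+n\sigma_i^2x_i)}{m+k}.
\]
Fix $\eta>0$. Take $\sigma_i=0$ for $k<\eta d$; these terms sum to $O(n\eta\log(1/\eta))$. Take $\sigma_i^2=md/(nk^2)$ otherwise. In this range the increments of $x_i$ have conditional variance $O(n^{-2})$ when $|s|\le2$. By the inequalities of Doob and Gronwall, $x_i$ converges uniformly in probability, as a function of $t=k/d$, to the solution of
\[
\frac{dx}{dt}=x\,\frac{\gamma+\delta x/t^2}{\delta+\gamma t},\qquad x(1)=1 .
\]
That solution is $x=t$, so $\rho_i\to1$ uniformly. Since $\eta d/n\le\rho_i\le1+|s|^2/\eta$, these terms have expected sum $o(n)$. Letting $\eta\to0$ slowly gives $I(s;O\mid V)=o(n)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lca}}

Let $\cS$ and $V_0$ be the column spaces of $\bS$ and $\bN$. Then $V=\cS+V_0$ is the column space of $\bK^{-1/2}\bX$. Call a vector \emph{observable} if it is a function of $V$ and the appended images. All vectors computed by Algorithm 1 are observable.

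\begin{lemma}\label{lem:white}
Some scalar multiple $B$ of $\widehat\bK^{-1/2}\bK^{1/2}$ satisfies $\|B-\bI\|=o_P(1)$, and $V'=BV$.
\end{lemma}

\begin{proof}
In the basis $\{e_\omega\}$, the rows of $\bK^{1/2}\bN$ are $\kappa(\omega)^{1/2}z_\omega^\top$, with $z_\omega$ iid standard normal. Let $A=\sum\kappa(\omega)z_\omega z_\omega^\top$, and let $A_\omega$ omit the term $\omega$. With probability tending to one, all their eigenvalues are of order $n$.

The leverages $\ell^0_\omega$ of the noise alone satisfy $\ell^0_\omega/(1-\ell^0_\omega)=\kappa(\omega)z_\omega^\top A_\omega^{-1}z_\omega$. By concentration of Gaussian quadratic forms, this equals $c_n\kappa(\omega)+o_P(1)$ uniformly in $\omega$. Here $c_n=\tr A^{-1}$ is bounded away from zero and infinity. Adding the LCs increases the leverages by a total of $Q$, which is negligible in each average. Uniform continuity of $\kappa$ gives $\|\widehat\bK/c_n-\bK\|=o_P(1)$.
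\end{proof}

\begin{lemma}\label{lem:valid}
Uniformly over the candidates $y$ in Algorithm 1,
\[
\dist(y,V)=o_P(1),\qquad \hat q(y)=\sum_j\ip y{s_j}^2+o_P(1).
\]
\end{lemma}

\begin{proof}
Choose $\eta=\eta_n\to0$ so that $\|B-\bI\|\le\eta$ with probability tending to one. First fix a deterministic value of $\widehat\bK$ with this property, and condition on $\bS$. Work in $(B\cS)^\perp$, of dimension $n'=n-Q$.

There $V'$ is spanned by iid centered Gaussian vectors with covariance $\Lambda=\bI+O(\eta)$. Its density with respect to the uniform law is proportional to $\det(O^\top\Lambda^{-1}O)^{-n'/2}$, where $O$ is an orthonormal basis (Chikuse, 1990). Given $V'$, the space $V^+$ is a uniform enlargement.

Condition on $V^+$, and identify $V^+\cap(B\cS)^\perp$ with $\R^d$, where $d=T+r-Q$. Let $E$ be an orthonormal basis of the $r$-dimensional orthogonal complement of $V'$ in $V^+$, and let $P=EE^\top$. By Jacobi's identity for complementary minors, this complement has density proportional to $e^{-\Psi}$, where
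\[
\Psi=\tfrac{n'}2\log\det(E^\top AE),\qquad\|A-\bI\|=O(\eta).
\]
Here $A$ is the inverse of the compression of $\Lambda^{-1}$ to $\R^d$.

For a Euclidean unit vector $v\in\R^d$, put $X_v=v^\top Pv$. On the Grassmannian, $\Delta X_v=2(r-dX_v)$ and $\|\nabla X_v\|^2=4X_v(1-X_v)$. Also
\[
\nabla\Psi\cdot\nabla X_v=2n'\,v^\top(\bI-P)(A-\bI)E(E^\top AE)^{-1}E^\top v .
\]
Its absolute value is at most $Cn\eta(X_v+X_{v'})$, where $v'$ is a unit vector along $(A-\bI)v$. With $Y=X_v-r/d$ and $k=\lceil n^{1/4}\rceil$, integration by parts gives
\[
2d\,\E Y^{2k}=(2k-1)\E\{Y^{2k-2}\|\nabla X_v\|^2\}-\E\{Y^{2k-1}\nabla\Psi\cdot\nabla X_v\}.
\]
Let $w$ be the supremum over $v$ of the $L^{2k}$ norm of $dX_v/r-1$. H\"older's inequality yields $w^2\le(4k/r+C\eta w)(1+w)$, so $w=o(1)$. By Markov's inequality, each fixed $y\in V^+$ satisfies
\[
(d/r)\,\dist(y,V')^2=\{1+o(1)\}\,\dist(y,B\cS)^2
\]
outside an event of conditional probability at most $e^{-2k}$.

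Over all possible choices in step 3(b), there are at most $Q^*n^{2Q^*}$ candidates, and each is a function of $V^+$. There are $e^{o(k)}$ possible values of $\widehat\bK$. A union bound therefore covers the value and the candidates that actually occur. The lemma follows because $B\to\bI$, $r/T\to0$ and $\ip{s_i}{s_j}\to1\{i=j\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first record three facts.

\emph{Posterior means.} The space $V_j=\R s_j+V_0\subset V$ follows the one-component model. Let $g_j\in V_j$ be its posterior mean, with side information from Lemma~\ref{lem:pin}. The other LCs are independent of $s_j$, $V_j$ and that side information. Together with $V_j$ they determine $V$. So \eqref{eq:key} and Proposition~\ref{prop:one} give, for observable $y$ with $|y|=1$,
\begin{equation}\label{eq:obs}
\ip y{s_j}=\ip y{g_j}+o_P(1),\qquad|g_j|^2=q_j+o_P(1).
\end{equation}
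For $j\le Q_+$, put $y_j^*=g_j/|g_j|$ and $\theta_j=\theta(q_j)$. Then $\cJ(\theta_jy_j^*)\to F_j$ in probability.

\emph{An upper bound for the index.} Given $\bS$, the space $V\cap\cS^\perp$ is uniform in $\cS^\perp$. We may therefore write it as $\tilde V\cap\cS^\perp$, with $\tilde V$ uniform of dimension $T$ and independent of $\bS$. Let $|y|=1$ and $\dist(y,V)=o_P(1)$, and put $\alpha_j=\ip y{s_j}$. Then $y-\sum\alpha_js_j$ is within $o_P(1)$ of $\tilde V$.

Apply Lemma~\ref{lem:null} to $\tilde V$. Apply Proposition~\ref{prop:one}(a) to $\tilde V+\R\sum a_js_j$, for $a$ in an arbitrarily fine finite net of the unit sphere. By continuity of $\cJ$ and of $F(S_a)$, for every $t=O_P(1)$,
\begin{equation}\label{eq:ub}
\cJ(ty)\le\min\big\{F(S_{\alpha/\|\alpha\|}),\ O_P(1)\|\alpha\|\big\}+o_P(1).
\end{equation}

\emph{The selected lengths are bounded.} If the LCs were white Gaussian noise, $\cS$ would be uniform in $V$. An observable unit vector would then lie within $\eta<1/2$ of $\cS$ with probability at most $\eta^{T/2}$, for large $n$. Since $D(\bS)=O(n)$, \eqref{eq:rare} bounds the true probability by $C/\log(1/\eta)$. With Lemma~\ref{lem:valid}, this gives $\theta(\hat q_l)=O_P(1)$.

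We now use induction on $l\le Q_+$. Suppose that for each $i<l$,
\[
\hat y_i=\pm y^*_{\pi(i)}+o_P(1),\qquad\ip{\hat y_i}{s_j}=o_P(1)\quad(j\ne\pi(i)),
\]
where the $\pi(i)$ are distinct and $F_{\pi(i)}=F_i$. Call these indices used. The largest unused strength is $F_l>0$. All indices below may be random, but they take finitely many values, and we argue separately on each.

Let $y$ be an observable choice of candidate at stage $l$, and let $t=O_P(1)$ be nonnegative. Orthogonality and \eqref{eq:obs} give $\alpha_j=o_P(1)$ for used $j$. Suppose that $\cJ(ty)\ge F_l-o_P(1)$. We draw two conclusions.
\begin{enumerate}
\item[(A)] There is an unused $k$ with $F_k=F_l$ and $\alpha_j=o_P(1)$ for all $j\ne k$. Indeed, \eqref{eq:ub} keeps $\|\alpha\|$ away from zero and gives $F(S_{\alpha/\|\alpha\|})\ge F_l-o_P(1)$. By \eqref{eq:lieb} and Assumption~\ref{a:3}(ii), a unit vector $a$ supported on unused indices has $F(S_a)\ge F_l$ only if it is a signed coordinate vector at such a $k$. Continuity and compactness finish the argument.
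\item[(B)] If also $t\le\theta_k+o_P(1)$, then $y=\pm y_k^*+o_P(1)$. Indeed, $y$ is within $o_P(1)$ of $\tilde V+\R s_k$. Proposition~\ref{prop:rigid} gives $\ip y{s_k}^2=q_k+o_P(1)$. By \eqref{eq:obs}, $\ip y{y_k^*}^2\to1$.
\end{enumerate}

Among the unused indices of strength $F_l$, let $k_0$ have the smallest $\theta_{k_0}$. By \eqref{eq:obs} and the induction hypothesis, $y_{k_0}^*$ is asymptotically orthogonal to $\hat y_1,\dots,\hat y_{l-1}$. By Lemma~\ref{lem:white}, it is within $o_P(1)$ of $V^+$. So it is within $o_P(1)$ of a feasible vector in step 3(a). At the grid point $t$ nearest to $\theta_{k_0}$, we therefore have $\cJ(ty_t)\ge F_l-o_P(1)$.

By (A), (B) and the choice of $k_0$, $y_t=\pm y_k^*+o_P(1)$ for some unused $k$ of strength $F_l$. Lemma~\ref{lem:valid} gives $\hat q(y_t)=q_k+o_P(1)$. Hence the score of $y_t$ is $F_l+o_P(1)$.

The selected candidate $\hat y_l$ has at least this score. Apply (A) to it with $t=\theta(\hat q_l)$, and call the resulting index $\pi(l)$. Lemma~\ref{lem:valid} and \eqref{eq:obs} give $\hat q_l\le q_{\pi(l)}+o_P(1)$, so (B) applies. Thus $\hat y_l=\pm y^*_{\pi(l)}+o_P(1)$. This completes the induction and gives the three stated limits.

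Finally let $l>Q_+$. Then $\hat y_l$ is asymptotically orthogonal to $g_j$ for $j\le Q_+$, and $|g_j|\to0$ for $j>Q_+$. By \eqref{eq:obs}, $\ip{\hat y_l}{s_j}\to0$ for all $j$. Lemma~\ref{lem:valid} gives $\hat q_l\to0$, and Lemma~\ref{lem:index}(a) gives $\hat F_l\to0$. The corollary follows by taking $Q^*=Q_++1$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. \emph{Innovations in Theoretical Computer Science}.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS} 116, 5451--5460.

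Bickel, P. J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. \emph{PNAS} 115, 9151--9156.

Buhot, A. and Gordon, M. B. (1998). Phase transitions in optimal unsupervised learning. \emph{Phys. Rev. E} 57, 3326.

Carlen, E. A. and Soffer, A. (1991). Entropy production by block variable summation and central limit theorems. \emph{Comm. Math. Phys.} 140, 339--371.

Chikuse, Y. (1990). The matrix angular central Gaussian distribution. \emph{J. Multivariate Anal.} 33, 265--274.

Davis, D., D\'iaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 737--755.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 84--106.

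Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233, 1--12.

Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 1261--1282.

Huang, B., Sellke, M. and Sun, N. (2026). Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

Jin, Z., Risk, B. B. and Matteson, D. S. (2019). Optimization and testing in linear non-Gaussian component analysis. \emph{Stat. Anal. Data Min.} 12, 141--156.

Jordan, R., Kinderlehrer, D. and Otto, F. (1998). The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29, 1--17.

Lieb, E. H. (1978). Proof of an entropy conjecture of Wehrl. \emph{Comm. Math. Phys.} 62, 35--41.

Luo, W. and Li, B. (2021). On order determination by predictor augmentation. \emph{Biometrika} 108, 557--574.

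Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv preprint.

Mukherjee, S., Mukherjee, S. S. and Ghoshdastidar, D. (2023). Wasserstein projection pursuit of non-Gaussian signals. arXiv:2302.12693.

Nordhausen, K., Oja, H. and Tyler, D. E. (2016). Asymptotic and bootstrap tests for subspace dimension. arXiv:1611.04908.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 361--400.

Pham, D. T. (2002). Mutual information approach to blind separation of stationary sources. \emph{IEEE Trans. Inform. Theory} 48, 1935--1946.

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62, 3992--4002.

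Reimann, P. and Van den Broeck, C. (1996). Learning by examples from a nonuniform distribution. \emph{Phys. Rev. E} 53, 3989.

Risk, B. B., Matteson, D. S. and Ruppert, D. (2019). Linear non-Gaussian component analysis via maximum likelihood. \emph{J. Amer. Statist. Assoc.} 114, 332--343. arXiv:1511.01609.

S\"arel\"a, J. and Vig\'ario, R. (2003). Overlearning in marginal distribution-based ICA: analysis and solutions. \emph{J. Mach. Learn. Res.} 4, 1447--1469.

Stojnic, M. (2013). Lifting/lowering Hopfield models ground state energies. arXiv preprint.

Subag, E. (2018). Free energy landscapes in spherical spin glasses. arXiv preprint.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\par}

\end{document}
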